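# Exceptional Sampling Periods and Exact Clock Tolerance for Consensus with Gaussian Measurement Noise

Claude

*Autonomous unpublished manuscript*

For first-order agents with sampled noisy measurements, Robbins–Monro step sizes give almost sure consensus at each sampling period. We show that they need not give consensus at all sampling periods on one event of probability one. We consider stationary Gaussian noise with finite correlation length and Hölder index $\alpha$, periods longer than two correlation lengths, and deterministic switching among finitely many digraphs that have a spanning tree and give every agent a neighbor. Consensus holds at all such periods simultaneously if and only if the step sizes satisfy the Salem–Zygmund condition. Otherwise the states are almost surely unbounded for a residual set of periods. For nonincreasing step sizes, we also determine exactly how much worst-case variation of the period can be tolerated. The answer changes form at $\alpha=1/2$, where a logarithm to the power $3/4$ appears.

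## 1. Introduction

Agents that measure one another through noisy channels can still agree on a common value if their gains decrease at a suitable rate. Huang and Manton [1] established this by stochastic approximation, with step sizes satisfying $\sum a_k=\infty$ and $\sum a_k^2<\infty$. Li and Zhang [2] treated balanced time-varying topologies. Huang [3] obtained mean square consensus without balance, using ergodic backward products. Necessary conditions and sufficient conditions for continuous-time models are given in [4].

When the measurements are sampled, the sampling period $h$ enters the problem. Li and Zhang [5] proved consensus for small $h$. Tang, Huang, and Shao [6] then showed that decreasing step sizes remove the restriction on $h$, for a fixed digraph with a spanning tree and for switching among balanced ones. One of their main conclusions is that the convergence condition does not depend on the sampling period.

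In these results the sampling instants are fixed first, and a null set of noise paths is discarded afterwards. A physical noise signal, however, exists in continuous time, whichever clock reads it. We therefore ask whether convergence is independent of the sampling period *for a given noise path*. We also ask whether it survives worst-case variations of the period, as one requires in robust sampled-data control. We know of no earlier result on either question.

This paper makes three contributions.

First, for the Gaussian noises, topologies, and periods specified in Section 2, consensus holds almost surely at all periods simultaneously if and only if

$$\sum_{m\ge2}\frac{1}{m\sqrt{\ln m}}\Big(\sum_{k\ge m}a_k^2\Big)^{1/2}<\infty. \tag{1}$$

This holds for every Robbins–Monro sequence, monotone or not. When (1) fails, the states are unbounded for a dense $G_\delta$ set of periods, and the consensus value is essentially unbounded on every interval of periods.

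Second, let the $k$th sampling interval differ from $h$ by at most $\varepsilon_k$, with $a_k$ and $\varepsilon_k$ nonincreasing. In the same setting, consensus holds for all such clocks if and only if (1) holds and $\sum a_k\varphi(\varepsilon_k)<\infty$, where $\varphi$ is given in (5). For white noise averaged over a sensor aperture, $\varphi(\varepsilon)$ has order $\varepsilon^{1/2}\ln^{3/4}(1/\varepsilon)$.

Third, under the martingale difference assumption of [6] alone, no step size sequence guarantees consensus at all periods simultaneously.

Several ideas come from probability theory. The question is analogous to the dynamical sensitivity of Benjamini, Häggström, Peres, and Steif [7], with $h$ in the role of time. Condition (1) is the sufficient condition of Salem and Zygmund [8] for uniform convergence of random Fourier series, where it is not necessary in general [9]. Our series differs in that all its terms are dilates of one process, so different periods reuse the same noise at different indices. The exponent $3/4$ is that of the Leighton–Shor matching theorem [10]. It is also known for lattice animals [11] and for curves in a Brownian potential [12], and fractional Brownian environments are studied in [13]. Our estimates on a single time block adapt Talagrand's ellipsoid argument [14] and the triangle construction in [11, 12]. The main additional steps are the separation of sampling grids for arbitrary step sizes (Lemma 8) and the control of accumulated clock error over infinitely many blocks (Lemma 7).

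We use the following notation. The identity matrix is $I$, the all-ones vector is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm or the size of a set. For a vector $y$, $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$. Positive constants $c,C$ may change from line to line. They may depend on the graphs, the noise covariance, the step size sequence, and a fixed bounded range of periods.

## 2. Problem Formulation

### 2.1. Graph Theory

There are $n\ge2$ agents. At the $k$th sampling instant they interact through a weighted digraph $\mathcal G_k$ without loops. Its adjacency matrix $A(k)$ has $A_{ij}(k)>0$ if $j$ is a neighbor of $i$, meaning that $i$ measures $j$, and $A_{ij}(k)=0$ otherwise. Its Laplacian is $L_k=\operatorname{diag}(A(k)\mathbf 1)-A(k)$. The digraph has a spanning tree if information from some node, called a root, can reach every other node.

### 2.2. Consensus Protocols

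Fix a *tolerance sequence* $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$.

**Definition 1.** A *clock* consists of a nominal period $h>2$ and a sequence $f$ with $f_0=0$ and $|f_{k+1}-f_k|\le\varepsilon_k$. Its sampling instants are $t_k=kh+f_k$, and its sampling intervals are $h_k=t_{k+1}-t_k>1$.

Periodic sampling is the case $\varepsilon_k\equiv0$. The agents obey $\dot x_i=u_i$ from a fixed initial state and use the protocol of [5, 6]:

$$u_i(t)=a_k\sum_jA_{ij}(k)\big(x_j(t_k)+w_{ij}(t_k)-x_i(t_k)\big),\qquad t\in[t_k,t_{k+1}). \tag{2}$$

Write $w=(w_{ij})\in\mathbb R^{n^2}$, and define $W_k$ by $(W_kw)_i=\sum_jA_{ij}(k)w_{ij}$. Then

$$x(t_{k+1})=(I-a_kh_kL_k)x(t_k)+a_kh_kW_kw(t_k), \tag{3}$$

and $x$ is affine between sampling instants. For a given noise path and clock, the agents *reach consensus* if $x(t)\to x^*\mathbf 1$ for some real $x^*$.

We use the following assumptions.

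**(A1)** $a_k>0$, $\sum a_k=\infty$, and $\sum a_k^2<\infty$.

**(A2)** The $w_{ij}$ are independent copies of a centered stationary Gaussian process with continuous paths. Its covariance satisfies $r(0)=1$, $r(t)=0$ for $|t|\ge1$, and, for some $\alpha\in(0,1]$,

$$c|t|^{2\alpha}\le1-r(t)\le C|t|^{2\alpha},\qquad|t|\le1.$$

**(A3)** The sequence $\mathcal G_k$ is deterministic, takes finitely many values, and each $\mathcal G_k$ has a spanning tree.

**(A4)** In each $\mathcal G_k$, every agent has a neighbor.

*Remark 2.* Time is measured in units of the correlation length. Under (A2), each fixed clock sees i.i.d. Gaussian noise, as in the simulations of [6]. Averaged white noise $B(t)-B(t-1)$, with $B$ a Brownian motion, satisfies (A2) with $\alpha=1/2$. Every $\alpha\in(0,1]$ is obtained by multiplying $e^{-|t|^{2\alpha}}$ by a smooth correlation function supported in $[-1,1]$. Assumption (A4) is used only for necessity. It holds for every balanced digraph with a spanning tree, but we never assume balance.

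## 3. Main Results

Put

$$N_j=2^{2^j},\qquad s_j^2=\sum_{N_j\le k<N_{j+1}}a_k^2,\qquad\sigma_m^2=\sum_{2^m\le k<2^{m+1}}a_k^2.$$

The sum of $1/(m\sqrt{\ln m})$ over $N_j\le m<N_{j+1}$ has order $2^{j/2}$. Also, $s_j\le(\sum_{k\ge N_j}a_k^2)^{1/2}\le\sum_{i\ge j}s_i$. Hence (1) is equivalent to

$$\sum_j2^{j/2}s_j<\infty. \tag{4}$$

By the Cauchy–Schwarz inequality, $\sum_{2^j\le m<2^{j+1}}\sigma_m\le2^{j/2}s_j$. Thus (1) implies $\sum\sigma_m<\infty$.

Define $\varphi(0)=0$ and, for $0<\varepsilon\le1$,

$$\varphi(\varepsilon)=\begin{cases}\varepsilon^\alpha,&\alpha<1/2,\\ \varepsilon^{1/2}\big(2+\ln(1/\varepsilon)\big)^{3/4},&\alpha=1/2,\\ \varepsilon^{1/2},&\alpha>1/2.\end{cases} \tag{5}$$

This function is increasing, and $\varphi(\varepsilon)\ge\max(\varepsilon^\alpha,\varepsilon^{1/2})$.

### 3.1. Reduction to a Random Series

We need four known facts. For a partition $\mathcal P$, let $\mathcal P(t)$ denote the cell containing $t$.

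**Lemma 3** (see [14–16]). *Let $(X_t)_{t\in T}$ be a separable centered Gaussian process. Put $\sigma^2=\sup_tEX_t^2$ and $d(s,t)^2=E(X_s-X_t)^2$.*

*(i) (Concentration.) If $Z=\sup_tX_t$ has finite mean, then $\operatorname{Var}Z\le\sigma^2$ and $Ee^{u(Z-EZ)}\le e^{u^2\sigma^2/2}$. Consequently, $M$ arbitrarily dependent suprema with this variance bound satisfy $E\max_iZ_i\le\max_iEZ_i+\sigma\sqrt{2\ln M}$.*

*(ii) (Sudakov–Fernique.) If $T$ is finite and $Y$ is centered Gaussian with $E(Y_s-Y_t)^2\le d(s,t)^2$, then $E\max Y\le E\max X$.*

*(iii) (Generic chaining.) If partitions $\mathcal P_p$ of $T$ satisfy $\ln|\mathcal P_p|\le C_02^p$ for $p\ge0$, then*

$$E\sup_t|X_t|\le C(C_0)\Big(\sigma+\sup_t\sum_p2^{p/2}\operatorname{diam}_d\mathcal P_p(t)\Big).$$

*(iv) (Ellipsoid theorem [14, Section 4.1].) The set $\{y\in\mathbb R^N:\sum_ii^2y_i^2\le1\}$ has partitions with $|\mathcal P_p|\le2^{2^p}$ such that $\sum_p(2^p\operatorname{diam}\mathcal P_p(y))^2\le C$ for all $y$. The diameters are Euclidean, and $C$ is absolute.*

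The next estimate is of a standard type; compare [3].

**Lemma 4.** *Assume (A3). There is $b_*>0$ such that, for any $b_k\in(0,b_*]$, the products $\Phi(K,k)=(I-b_{K-1}L_{K-1})\cdots(I-b_kL_k)$ are stochastic and*

$$\operatorname{osc}(\Phi(K,k)y)\le C\exp\Big(-c\sum_{k\le i<K}b_i\Big)\operatorname{osc}(y).$$

*Proof.* Let $D$ be the largest weighted in-degree, and put $b_*=\min(1,1/(2D))$. Split $[k,K)$ into consecutive windows with $\sum b_i\in[1,2]$ and a remainder with $\sum b_i<1$. Since $1-b_iD\ge e^{-2b_iD}$, the product over a window dominates $e^{-4D}(I+\sum b_iA(i))$ entrywise. There are finitely many graphs, so it dominates $c(I+A)$ for the adjacency matrix $A$ of one of them.

Among $n^2$ consecutive windows, some node is a root of the selected graph at least $n$ times. Consider that node's column in the successive products of the matrices $c(I+A)$. Its support never shrinks, and it grows in each of these $n$ windows until it is full. The product over the $n^2$ windows therefore has a column bounded below by a fixed $c'>0$. It contracts $\operatorname{osc}$ by the factor $1-c'$, and iteration proves the claim. □

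Assume (A1) and (A3), and fix $H>2$. Choose $k_0$ with $(H+1)a_k\le b_*$ for $k\ge k_0$. For $h\in(2,H]$, apply Lemma 4 with $b_k=ha_k$. As $K\to\infty$, the products converge to $\mathbf 1\pi_k(h)^T$, where the $\pi_k(h)$ are probability vectors satisfying

$$\pi_k^T=\pi_{k+1}^T(I-ha_kL_k),\qquad k\ge k_0.$$

Moreover,

$$\partial_h\Phi(K,k)=-\sum_{k\le i<K}\Phi(K,i+1)\,a_iL_i\,\Phi(i,k).$$

Since $|L_iy|\le C\operatorname{osc}(y)$, this derivative has norm at most $C\sum_ia_i\exp(-c\sum_{k\le l<i}a_l)\le C$.

Put $c_k(h)=W_k^T\pi_{k+1}(h)$ for $k\ge k_0$, and $c_k=0$ for $k<k_0$. We have shown that

$$|c_k(h)|\le C,\qquad|c_k(h)-c_k(h')|\le C|h-h'|. \tag{6}$$

Some entry of $\pi_{k+1}$ is at least $1/n$. Under (A4), there is thus $\kappa>0$ with

$$\kappa\le|c_k(h)|\le1/\kappa,\qquad k\ge k_0. \tag{7}$$

For a clock with $h\le H$, define

$$S_K=\sum_{k<K}a_kc_k(h)^Tw(t_k).$$

Equation (3) gives

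$$\pi_K^Tx(t_K)=\pi_{k_0}^Tx(t_{k_0})+hS_K+\sum_{k_0\le k<K}a_k(h_k-h)\pi_{k+1}^T\big(W_kw(t_k)-L_kx(t_k)\big). \tag{8}$$

**Lemma 5.** *Assume (A1) and (A3). Fix a noise path and a clock with $h\le H$ such that*

$$\sum_ka_k\varepsilon_k(1+|w(t_k)|)<\infty. \tag{9}$$

*(i) If $x$ is bounded, then $S_K$ is bounded.*

*(ii) If $S_K$ and $\sum a_kW_kw(t_k)$ converge, then the agents reach consensus.*

*Proof.* Part (i) follows from (8). For (ii), put $b_k=a_kh_k$ and $R_k=\sum_{i\ge k}b_iW_iw(t_i)$. These series converge by the hypothesis and (9), so $R_k\to0$. The vector $y_k=x(t_k)+R_k$ satisfies

$$y_{k+1}=(I-b_kL_k)y_k+b_kL_kR_k.$$

By Lemma 4,

$$\operatorname{osc}(y_K)\le o(1)+C\sum_{k_0\le k<K}b_k\exp\Big(-c\sum_{k<i<K}b_i\Big)|R_k|.$$

The weights multiplying $|R_k|$ have bounded sum, and each tends to zero as $K\to\infty$. Hence $\operatorname{osc}(x(t_K))\to0$. In particular, $L_kx(t_k)$ is bounded, so the right side of (8) converges. Since $\pi_K$ is a probability vector, all the states converge to that limit. □

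We now estimate $S_K$ uniformly over clocks. For $N=2^m$ and $0\le\varepsilon\le1$, let

$$\mathcal L=\{(g_0,\dots,g_{N-1}):|g_0|\le N\varepsilon,\ |g_{i+1}-g_i|\le\varepsilon\},\qquad\|g\|_N^2=\frac1N\sum_ig_i^2.$$

**Lemma 6.** *There are partitions of $\mathcal L$ with $\ln|\mathcal P_p|\le C2^p$ whose $\|\cdot\|_N$-diameters $\Delta_p(g)=\operatorname{diam}\mathcal P_p(g)$ satisfy*

$$\sum_{p\ge0}2^{p/2}\min(1,\Delta_p(g))^\alpha\le C\sqrt N\,\varphi(\varepsilon),\qquad g\in\mathcal L.$$

*Proof.* We may assume $\varepsilon>0$. The Laplacian of the path on $N$ nodes has eigenvalues

$$4\sin^2\frac{\pi(i-1)}{2N}\ge\frac{4(i-1)^2}{N^2},\qquad1\le i\le N.$$

Let $y_i$ be the coordinates of $g$ in a $\|\cdot\|_N$-orthonormal eigenbasis. Then $\sum y_i^2\le4N^2\varepsilon^2$ and $\sum4(i-1)^2y_i^2\le N^2\varepsilon^2$. Hence $\sum i^2y_i^2\le5N^2\varepsilon^2$.

For $p\le m$, use the partitions from Lemma 3(iv). They give

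$$\Delta_p(g)=N\varepsilon2^{-p}e_p(g),\qquad\sum_{p\le m}e_p(g)^2\le C.$$

The cells at level $m$ have diameter at most $C\varepsilon$. For $p>m$, the volume bound in $\mathbb R^N$ lets us divide each of them into at most $(C2^{2^p/N})^N$ sets of diameter at most $\varepsilon2^{-2^p/N}$.

The levels $p>m$ then contribute at most $C\sqrt N\varepsilon^\alpha$. The levels with $2^p\le N\varepsilon$ contribute at most $C\sqrt{N\varepsilon}$. The remaining contribution is at most

$$(N\varepsilon)^\alpha\sum_{N\varepsilon<2^p\le N}2^{p(1/2-\alpha)}e_p^\alpha.$$

Summing a geometric series bounds this by $C\sqrt N\varepsilon^\alpha$ if $\alpha<1/2$, and by $C\sqrt{N\varepsilon}$ if $\alpha>1/2$. If $\alpha=1/2$, there are at most $1+\log_2(1/\varepsilon)$ terms, and Hölder's inequality gives

$$\sum e_p^{1/2}\le\big(1+\log_2(1/\varepsilon)\big)^{3/4}\Big(\sum e_p^2\Big)^{1/4}.\qquad\square$$

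**Lemma 7.** *Assume (A1), (A2), and (1). Put $\bar a_m=\max_{2^m\le k<2^{m+1}}a_k$, and suppose that*

$$\sum_m2^m\bar a_m\varphi(\varepsilon_{2^m})<\infty. \tag{10}$$

*For any deterministic vectors $c_k(h)$ satisfying (6), almost surely $\sum a_kc_k(h)^Tw(t_k)$ converges uniformly over all clocks with $h\le H$.*

*Proof. Step 1: labeling the clocks.* Put $\rho_m=1+2^m\varepsilon_{2^m}$, so that $\rho_{m+1}\le2\rho_m$. Give a clock the labels

$$z_m=\big(\lfloor2^mh\rfloor,\ \lfloor f_{2^m}/\rho_m\rfloor\big),\qquad m\ge0.$$

Given the second coordinate of $z_m$, the value $f_{2^{m+1}}$ lies in an interval of length at most $3\rho_m$. The next second coordinate therefore has at most

$$3\rho_m/\rho_{m+1}+2\le7\rho_m/\rho_{m+1}$$

possible values. These ratios telescope, and $\rho_0/\rho_m\le2$. The first coordinate of $z_m$ determines all earlier first coordinates. Hence at most $C\,14^m$ sequences $(z_0,\dots,z_m)$ occur.

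*Step 2: one block.* Put $N=2^m$ and $\varepsilon=\varepsilon_N$, and fix a label $z=(z',z'')$. Define

$$G_m(z)=\sup\Big|\sum_{k=N}^Ka_kc_k(h)^Tw(t_k)\Big|,$$

where the supremum is over $N\le K<2N$ and clocks with $z_m=z$. Describe each sum by the parameters

$$v=\sigma_m^{-2}\sum_{k=N}^Ka_k^2,\quad\eta=Nh-z',\quad u=\min(1,f_N-z''\rho_m),\quad g_i=f_{N+i}-z''\rho_m-u.$$

Then $v,\eta,u\in[0,1]$ and $g\in\mathcal L$.

For two clocks, let $Y_k=a_k\big(c_k(h)^Tw(t_k)-c_k(h')^Tw(t'_k)\big)$. All sampling intervals exceed $1$, so each $Y_k$ is correlated with at most four others. Thus, over any set of indices,

$$E\Big(\sum Y_k\Big)^2\le5\sum EY_k^2\le C\sum a_k^2\big(|h-h'|^2+\min(1,|t_k-t_k'|)^{2\alpha}\big).$$

We have $|t_k-t'_k|\le2|\eta-\eta'|+|u-u'|+|g_{k-N}-g'_{k-N}|$. By Jensen's inequality, the $L^2$ distance between two of the sums is at most

$$C\sigma_m\big(|v-v'|^{1/2}+|\eta-\eta'|^\alpha+|u-u'|^\alpha\big)+C\bar a_m\sqrt N\min(1,\|g-g'\|_N)^\alpha.$$

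Each sum has standard deviation at most $C\sigma_m$. At level $p$, divide the ranges of $v,\eta,u$ into $2^{2^p}$ equal parts, and partition $\mathcal L$ by Lemma 6. Lemma 3(iii) yields

$$EG_m(z)\le C\big(\sigma_m+2^m\bar a_m\varphi(\varepsilon_{2^m})\big). \tag{11}$$

*Step 3: combining the blocks.* Let $\Gamma_j$ be the maximum of $\sum_{2^j\le m<2^{j+1}}G_m(z_m)$ over the label sequences that occur.

For a fixed label sequence, this sum is the supremum of a centered Gaussian family, obtained by choosing a sign and a partial sum in each block. Samples from block $m$ lie in $[2^m,(H+1)2^{m+1}]$ for every clock. Blocks with $|m-m'|>C$ are therefore uncorrelated, and every member of the family has variance at most $Cs_j^2$. Step 1, (11), and Lemma 3(i) give

$$E\Gamma_j\le C2^{j/2}s_j+C\sum_{2^j\le m<2^{j+1}}2^m\bar a_m\varphi(\varepsilon_{2^m}).$$

By (4) and (10), $\sum\Gamma_j<\infty$ almost surely. For every clock, a sum of consecutive terms with indices at least $N_j$ has modulus at most $2\sum_{i\ge j}\Gamma_i$. This proves uniform convergence. □

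### 3.2. Fixed Sampling Period

In this subsection, $\varepsilon_k\equiv0$. For each $h$, the series

$$S(h)=\sum_ka_kc_k(h)^Tw(kh)$$

has independent terms with summable variances. It converges almost surely and in $L^2$.

For the lower bound, we need many periods at which the values of $S$ are far apart in $L^2$. Assume (A1)–(A4). Fix an interval $J=[h_-,H]$ with $2<h_-<H$, and fix $\lambda\in(1,h_-/2)$. For $h,h'\in J$ and $\delta\in\{1,\lambda\}$, call $k$ *$\delta$-free* if

$$|kh-lh'|\ge\delta\quad\text{for every }l\text{ with }a_l\ge\kappa^2a_k/2.$$

Let $D_j^\delta(h,h')$ be the sum of $a_k^2$ over the $\delta$-free $k\in[N_j,N_{j+1})$.

Pair the points $kh$ and $lh'$ whenever their distance is less than $1$. Since $h,h'>2$, each point has at most one partner. Distinct pairs and unpaired points contribute independently to $S(h)-S(h')$. If $k\ge k_0$ is $1$-free, then by (7) the contribution containing $kh$ has $L^2$ norm at least $\kappa a_k/2$. Consequently,

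$$E(S(h)-S(h'))^2\ge\frac{\kappa^2}{4}\sum_{j:N_j\ge k_0}D_j^1(h,h'). \tag{12}$$

**Lemma 8.** *There is $\mu>0$ with the following property. Let $N=N_j$ satisfy $s_j^2\ge N^{-1/32}$. Fix $h'\in J$, and let $h$ be uniform on a subinterval of $J$ of length $N^{-1/32}$. Then*

$$P\big(D_j^\lambda(h,h')<\mu s_j^2/2\big)\le CN^{-3/16}.$$

*Proof.* Call $k\in[N,N^2)$ *heavy* if $a_k^2>N^{-1/4}$, and *light* otherwise.

By (A1), there are at most $CN^{1/4}$ heavy indices, and at most $CN^{1/4}$ indices $l$ with $a_l^2\ge\kappa^4N^{-1/4}/4$. For each such pair,

$$P(|kh-lh'|<\lambda)\le2\lambda N^{-31/32}.$$

Hence all heavy indices are $\lambda$-free, except with probability at most $CN^{-15/32}$.

Choose a smooth $1$-periodic function $0\le\psi\le1$, with mean $\mu>0$, that vanishes within distance $\lambda/h_-<1/2$ of the integers. If $\psi(kh/h')>0$, then $k$ is $\lambda$-free. Put

$$Y(\theta)=\sum_{k\text{ light}}a_k^2\big(\psi(k\theta)-\mu\big).$$

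Expanding $\psi$ in its Fourier series and applying Parseval's identity to each harmonic gives

$$\|Y\|_{L^2[0,1]}\le\sum_{p\ne0}|\hat\psi(p)|\Big(\sum_{k\text{ light}}a_k^4\Big)^{1/2}\le CN^{-1/8}s_j.$$

The variable $h/h'$ has density at most $HN^{1/32}$ on an interval shorter than $1$. By Chebyshev's inequality,

$$P\big(|Y(h/h')|>\mu s_j^2/2\big)\le CN^{-7/32}s_j^{-2}\le CN^{-3/16}.$$

Outside the two exceptional events,

$$D_j^\lambda\ge\sum_{k\text{ heavy}}a_k^2+\mu\sum_{k\text{ light}}a_k^2-\mu s_j^2/2\ge\mu s_j^2/2.\qquad\square$$

**Theorem 9.** *Apply protocol (2) with $t_k=kh$, and assume (A1)–(A3). Almost surely, the agents reach consensus, with value $x^*(h)$, for Lebesgue almost every $h>2$. Moreover:*

*(i) If (1) holds, then almost surely they reach consensus for every $h>2$, and $x^*$ is continuous.*

*(ii) If (1) fails and (A4) holds, then almost surely $x^*$ is essentially unbounded on every open interval in $(2,\infty)$, and*

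$$\{h>2:\sup_t|x(t)|=\infty\}$$

*is a dense $G_\delta$ subset of $(2,\infty)$.*

*Proof.* For fixed $h$, both series in Lemma 5(ii) converge almost surely. Fubini's theorem gives the first assertion. By (8),

$$x^*(h)=\pi_{k_0}(h)^Tx(k_0h)+hS(h),\qquad h\le H, \tag{13}$$

and the first term is continuous in $h$.

For (i), apply Lemma 7 to $c_k(h)$ and to each row of $W_k$, for $H=3,4,\dots$. Lemma 5 gives consensus. Uniform convergence and (13) give continuity.

For (ii), we show that $\operatorname{ess\,sup}_JS=+\infty$ almost surely.

*Step 1: a tree of periods.* The series (4) diverges, and its terms with $s_j^2<N_j^{-1/32}$ have finite sum. Passing to a residue class modulo $7$, we find indices $j_i$, with $j_1$ as large as we wish, such that

$$j_{i+1}\ge j_i+7,\qquad s_{j_i}^2\ge N_{j_i}^{-1/32},\qquad\sum_i2^{j_i/2}s_{j_i}=\infty.$$

The integers $M_i=N_{j_i}^{1/32}$ satisfy $M_{i+1}\ge N_{j_i}^4$ and $M_1\cdots M_i\le M_i^2$.

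Start from the root $h_-$. Give each node $h$ of level $i-1$ exactly $M_i$ children, drawn independently and uniformly from $[h,h+1/M_i]$. All nodes lie in $[h_-,h_-+2/M_1]\subset J$.

There are at most $M_i^4=N_{j_i}^{1/8}$ ordered pairs of nodes at level $i$. By Lemma 8, with probability at least $1-CN_{j_i}^{-1/16}>0$,

$$D_{j_i}^\lambda(h,h')\ge\mu s_{j_i}^2/2\quad\text{for all distinct nodes }h,h'\text{ of level }i. \tag{14}$$

Fix such a choice, level by level. The resulting tree is deterministic.

*Step 2: comparison.* Fix a depth $R$ and a shift $u\in[0,1/M_{R+1}]$. Let $\mathcal T_R$ be the set of nodes of level $R$. For $y\in\mathcal T_R$, the point $y+u$ lies within $2N_{j_i}^{-4}$ of the ancestor $y^{(i)}$ of $y$ at level $i\le R$.

Suppose that $k<N_{j_i}^2$ and $|k(y+u)-l(y'+u)|<1$. Then $l\le CN_{j_i}^2$, and hence

$$|ky^{(i)}-ly'^{(i)}|<1+CN_{j_i}^{-2}<\lambda.$$

It follows that $D_{j_i}^1(y+u,y'+u)\ge D_{j_i}^\lambda(y^{(i)},y'^{(i)})$. By (12) and (14),

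$$E\big(S(y+u)-S(y'+u)\big)^2\ge c\sum_{i\le R:\ y^{(i)}\ne y'^{(i)}}s_{j_i}^2.$$

Attach independent standard normal variables $\xi$ to the nodes, and put $Y_y=\sum_{i\le R}s_{j_i}\xi(y^{(i)})$. Following the child with the largest $\xi$ at each level shows that $E\max Y\ge c\sum_{i\le R}s_{j_i}\sqrt{\ln M_i}$. Lemma 3(ii) now gives

$$E\max_{y\in\mathcal T_R}S(y+u)\ge c\sum_{i\le R}2^{j_i/2}s_{j_i}=:E_R,\qquad E_R\to\infty.$$

*Step 3: conclusion.* By Lemma 3(i), this maximum has variance at most $C$. For any $B<E_R$, therefore,

$$P\Big(\max_{y\in\mathcal T_R}S(y+u)\le B\Big)\le\frac{C}{(E_R-B)^2},$$

uniformly in $u$. If $S\le B$ almost everywhere on $J$, then the event on the left occurs for almost every $u$. Averaging over $u$ and letting $R\to\infty$ gives $P(\operatorname{ess\,sup}_JS\le B)=0$.

Apply this to all integers $B$ and all $J$ with rational endpoints. By (13), $x^*$ is almost surely essentially unbounded on every interval. Each open set $\{h:\sup_k|x(kh)|>B\}$ is then dense, and Baire's theorem completes the proof. □

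The next result shows that part (i) needs more than a moment assumption on the samples. It uses the classical category argument for sequences $kh$; see [17].

**Proposition 10.** *Assume (A3), and let $a_k>0$ be arbitrary. There is a stationary noise with continuous paths such that:*

*(i) for each $h\ge1$, the vectors $w(kh)$ are i.i.d. with zero mean and finite variance;*

*(ii) almost surely, $x$ is unbounded for a dense $G_\delta$ set of periods $h>2$.*

*Proof.* Let $U$ be one process as in (A2), and let $\tau_i$ be its first hitting time of the level $i\in\mathbb N$. Almost surely, these times are finite and tend to infinity. Choose $T_i$ with $P(\tau_i>T_i)\le2^{-i}$.

Let $F$ be odd and continuous, with $F(i)=i/\min_{k\le T_i}a_k$. By supporting $F$ in sufficiently small neighborhoods of the integers, we can ensure that $EF(U(0))^2<\infty$. Set every link noise equal to $F(U(t))$. Then (i) holds.

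For any open interval $Q\subset(2,\infty)$, the union $\bigcup_kkQ$ contains a half-line. Almost surely, for all large $i$, we can thus write $\tau_i=kh$ with $h\in Q$ and $k\le T_i$. Then $a_kF(U(kh))\ge i$. So the open sets $\{h:\sup_ka_k|F(U(kh))|>B\}$ are dense. Every graph has an edge, so (3) shows that $x$ is unbounded for $h$ in their intersection. The set of all periods with unbounded $x$ is a $G_\delta$, and it contains this dense set. □

### 3.3. Time-Varying Sampling Period

We first estimate how much noise a clock can collect in one block.

**Lemma 11.** *Assume (A1)–(A4), let $a_k$ be nonincreasing, and fix $h\in(2,H]$. Let $N=2^m$ be sufficiently large and $\varepsilon$ sufficiently small, with $\varphi(\varepsilon)>N^{-1/2}$. There is a finite set $\mathcal F$ of sequences $(f_N,\dots,f_{2N})$ satisfying*

$$f_N=f_{2N}=0,\qquad|f_k|\le1/2,\qquad|f_{k+1}-f_k|\le\varepsilon,$$

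*for which*

$$E\max_{f\in\mathcal F}\sum_{N\le k<2N}a_kc_k(h)^Tw(kh+f_k)\ge cNa_{2N}\varphi(\varepsilon). \tag{15}$$

*Proof. Step 1: construction.* Let $\ell$ be the largest power of $4$ not exceeding $4$, $\varepsilon^{-1/2}$, or $\varepsilon^{-1}$, according as $\alpha<1/2$, $\alpha=1/2$, or $\alpha>1/2$. The hypotheses give $4\le\ell\le N$ and $\ell\varepsilon\le1$. For $\alpha=1/2$, this uses $\varphi(\varepsilon)\le\varepsilon^{1/4}$ for small $\varepsilon$. Put

$$q=\begin{cases}\log_4\ell,&\alpha=1/2,\\1,&\alpha\ne1/2,\end{cases}\qquad\theta=\frac{\varepsilon}{4\sqrt q}.$$

For $0\le i<q$, divide $[N,2N)$ into intervals $Q$ of length $\ell4^{-i}$, forming generation $i$. Define the tent $\tau_Q(k)$ as the distance from $k$ to the nearer endpoint of $Q$ when $k\in Q$, and as zero otherwise.

Given signs $e=(e_Q)$, build $f^e$ one generation at a time. The sum of the tents from earlier generations has constant slope on $Q$. Call $Q$ *active* if this slope has modulus at most $\varepsilon/2$, and in that case add $e_Q\theta\tau_Q$. Activity depends only on the signs of the strict ancestors of $Q$. Descendants of an inactive interval are inactive.

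All slopes stay at most $\varepsilon/2+\theta\le\varepsilon$ in modulus. Since $f^e$ vanishes at multiples of $\ell$, we have $|f^e_k|\le\ell\varepsilon/2\le1/2$. Let $\mathcal F=\{f^e\}$.

The slopes of distinct tents are orthogonal, so the mean square slope over the block never exceeds $q\theta^2=\varepsilon^2/16$. Hence, for every $e$, the active intervals of each generation cover at least $3/4$ of the block.

*Step 2: comparison.* Let $X_e$ be the sum in (15) for $f=f^e$. The windows $[kh-1/2,kh+1/2]$ are more than $1$ apart. By (A2) and (7),

$$E(X_e-X_{e'})^2\ge ca_{2N}^2\sum_k|f_k^e-f_k^{e'}|^{2\alpha}. \tag{16}$$

Put $\beta_Q=|Q|^{1/2}(\theta|Q|)^\alpha$. Let $e|Q$ list the signs of $Q$ and its ancestors. With independent standard normal variables $\xi(Q,e|Q)$, define

$$Y_e=\sum_{Q\text{ active for }e}\beta_Q\,\xi(Q,e|Q).$$

Given $e$ and $e'$, consider the maximal intervals on which their signs differ. These intervals are disjoint, and each is active for both sign choices or for neither. Let $\mathcal M$ consist of the active ones. Only their subintervals contribute to $Y_e-Y_{e'}$. When $\alpha=1/2$, we have $\beta_Q^2=\theta|Q|^2$, so the sum of $\beta^2$ over the descendants of $Q$ falls by a factor $4$ in each generation. In all cases,

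$$E(Y_e-Y_{e'})^2\le\frac83\sum_{Q\in\mathcal M}\beta_Q^2.$$

Let $Q\in\mathcal M$. If $\alpha\ne1/2$, then $|f^e-f^{e'}|=2\theta\tau_Q$ on $Q$. If $\alpha=1/2$, the identity $\sum_k\tau_Q(k)=|Q|^2/4$ and the triangle inequality give

$$\sum_{k\in Q}|f_k^e-f_k^{e'}|\ge2\theta\frac{|Q|^2}{4}\Big(1-\frac14-\frac1{16}-\cdots\Big)=\frac{\theta|Q|^2}{3}.$$

In either case, $\sum_{k\in Q}|f_k^e-f_k^{e'}|^{2\alpha}\ge c\beta_Q^2$. By (16) and Lemma 3(ii), $E\max X\ge ca_{2N}E\max Y$.

*Step 3: choosing the signs.* Proceed by generations, choosing each $e_Q$ to maximize $\xi(Q,e|Q)$. Conditionally on the earlier generations, an active $Q$ contributes $\beta_Q/\sqrt\pi$ in mean. A generation of length $|Q|$ therefore contributes at least $cN\theta^\alpha|Q|^{\alpha-1/2}$.

The total is at least $cN\varepsilon^\alpha$ for $\alpha<1/2$, and at least $cN\varepsilon^{1/2}$ for $\alpha>1/2$. For $\alpha=1/2$, it is at least $cNq\sqrt\theta\ge cN\varepsilon^{1/2}q^{3/4}$, and $q$ has order $\ln(1/\varepsilon)$. This proves (15). □

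**Theorem 12.** *Apply protocol (2), assume (A1)–(A3), and let $a_k$ be nonincreasing.*

*(i) If (1) holds and*

$$\sum_ka_k\varphi(\varepsilon_k)<\infty, \tag{17}$$

*then almost surely the agents reach consensus for every clock.*

*(ii) Assume also (A4). If (1) or (17) fails, then almost surely there is a clock for which $x$ is unbounded. If (1) holds and (17) fails, its nominal period $h>2$ may be prescribed in advance.*

*Proof.* We first show that $\sum a_k\varepsilon_k<\infty$ implies (9) almost surely for all clocks with $h\le H$. The variables $Z_i=\max_{[i,i+1]}|w|$ have a common finite mean, since $w$ is stationary, Gaussian, and continuous. The integers $i_k=\lfloor t_k\rfloor$ are distinct, and $k\ge i_k/(H+1)$. By monotonicity,

$$\sum_ka_k\varepsilon_k|w(t_k)|\le\sum_ia_{\lfloor i/(H+1)\rfloor}\,\varepsilon_{\lfloor i/(H+1)\rfloor}\,Z_i.$$

The right side does not depend on the clock and has finite mean.

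(i) Condition (17) implies $\sum a_k\varepsilon_k<\infty$. By Cauchy condensation, it also implies (10). Apply Lemma 7 to $c_k(h)$ and to the rows of $W_k$, and then apply Lemma 5(ii), for $H=3,4,\dots$.

(ii) If (1) fails, Theorem 9 supplies a periodic clock. Suppose that (1) holds and (17) fails. Fix $h>2$, and take $H=h$.

We first reduce the tolerance. Put $\Lambda_k=1+\sum_{i\le k}a_i$ and $\varepsilon'_k=\min(\varepsilon_k,\Lambda_k^{-2})$. This sequence is nonincreasing, tends to zero, and satisfies $\sum a_k\varepsilon'_k\le1$.

We claim that $\sum a_k\varphi(\varepsilon'_k)=\infty$. This is clear if $\varepsilon'_k=\varepsilon_k$ eventually. Otherwise $\varepsilon'_k=\Lambda_k^{-2}$ for infinitely many $k$. Along those $k$, for every fixed $l$,

$$\sum_{l<i\le k}a_i\varphi(\varepsilon'_i)\ge\frac{\Lambda_k-\Lambda_l}{\Lambda_k}\longrightarrow1,$$

which proves the claim. Replacing $\varepsilon$ by $\varepsilon'$, we may assume that $\varepsilon_k\to0$ and that (9) holds almost surely for all clocks with nominal period $h$.

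By condensation,

$$\sum_m2^ma_{2^{m+1}}\varphi(\varepsilon_{2^{m+1}})=\infty.$$

The terms with $\varphi(\varepsilon_{2^{m+1}})\le2^{-m/2}$ have sum at most $\sum\sigma_m<\infty$. On every other sufficiently late block $[2^m,2^{m+1})$, let $f$ be a maximizer in Lemma 11 with $\varepsilon=\varepsilon_{2^{m+1}}$. On the remaining blocks, put $f=0$. The pieces vanish at their endpoints, so they form a clock.

Let $U_m$ be the contribution of block $m$ to $S_K$. By (15), $\sum EU_m=\infty$. The $U_m$ are independent, because they depend on the noise in windows more than $1$ apart. By Lemma 3(i), $\sum\operatorname{Var}U_m\le C\sum\sigma_m^2<\infty$. Thus $\sum(U_m-EU_m)$ converges almost surely, and $S_{2^m}\to+\infty$. Lemma 5(i) shows that $x$ is unbounded. □

*Remark 13.* The divergent clocks necessarily depend on the noise path. For a clock fixed in advance, define $\pi_k$ using $b_k=a_kh_k$. The last sum in (8) then disappears, and the proof of Lemma 5 gives almost sure consensus under (A1)–(A3) alone. Our theorems therefore do not contradict [6]; they determine how far its conclusion can be made uniform. The failure in Theorem 9(ii) is nevertheless visible outside null sets: in every interval, the consensus value exceeds any given bound on a set of periods of positive measure.

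## 4. Examples

Both examples apply to any network satisfying (A3) and (A4), for instance two agents that measure each other. The noise satisfies (A2).

*Example 14.* Let $a_k=(k+2)^{-1/2}\ln^{-\gamma}(k+2)$. Assumption (A1) holds exactly when $\gamma>1/2$. The terms of (1) then have order $1/(m\ln^\gamma m)$, so (1) holds exactly when $\gamma>1$. For $1/2<\gamma\le1$, each period gives consensus almost surely, while almost every noise path gives unbounded states for a residual set of periods $h>2$.

The step size $a_k=1/(k+1)$ used in [6] satisfies (1). Now change it only at the indices $N_j$, setting $a_{N_j}=2^{-j/2}$. This summable perturbation preserves (A1) and violates (4), so it creates a residual set of divergent periods.

*Example 15.* Let $a_k=(k+1)^{-\gamma}$ with $1/2<\gamma\le1$, and let $\varepsilon_k=(k+1)^{-\beta}$ with $\beta\ge0$. By Theorem 12, consensus holds almost surely for all clocks exactly when

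$$\gamma+\beta\min(\alpha,1/2)>1.$$

Next take $a_k=1/(k+1)$ and, for large $k$, $\varepsilon_k=(\ln k)^{-2}(\ln\ln k)^{-\nu}$. The exact condition is $\nu>2$ if $\alpha>1/2$, and $\nu>7/2$ if $\alpha=1/2$. No $\nu$ suffices if $\alpha<1/2$.

## 5. Conclusion

Under (A1)–(A4), and for periods longer than two correlation lengths, consensus is pathwise independent of the sampling period exactly when the Salem–Zygmund condition (1) holds. For nonincreasing step sizes, (17) is the exact additional condition for tolerating variations of the period. In particular, no such step size tolerates a constant positive variation in the worst case. The sufficient conditions also cover networks with a leader. We have not determined the necessary conditions for those networks, the behavior at shorter periods, or the exact clock tolerance for nonmonotone step sizes.
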